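# Limits of Generalized Regression Trees: Inconsistent Logistic Trees and Sharp Exponents for Poisson Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chaudhuri, Lo, Loh and Yang (1995) proposed Poisson and logistic regression trees that split on the signs of residuals. They proved consistency under conditions on the partition that were not verified for either algorithm. It is shown here that the conditions can fail for both algorithms, however the trees are pruned. For the logistic algorithm and any $\epsilon>0$, there is a smooth distribution with two covariates and Bayes error at most $\epsilon$ on which every pruned tree has error at least $1/2-\epsilon$, at every sample size. For the Poisson algorithm with $d\ge2$ independent uniform covariates, let $\kappa=(2/3)^{d-1}$. For an additive analytic log-mean, the smallest error at a random point that any stopping and pruning rule can attain is $n^{-2\kappa/5+o(1)}$. Unpruned trees stopped at node size $n^\gamma$ are consistent for all Lipschitz log-means close to a suitable constant if $0<\gamma<\kappa$, and not if $\gamma>\kappa$.

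*Key words and phrases:* Anscombe residual, inconsistency, Levene's test, lower bound, pruning, pseudo-residual, recursive partitioning.

## 1 Introduction: the problem and the main results

Suppose that the distribution of a response $Y$ given a covariate vector $X=x$ is known up to a real parameter $g(x)$, such as the log-mean of a count or the logit of a probability. Chaudhuri, Lo, Loh and Yang (1995), abbreviated CLLY, estimate $g$ by maximum likelihood in the terminal nodes of a tree. Extending Chaudhuri, Huang, Loh and Yao (1994), they split each node on the covariate that best separates the positive residuals from the negative ones. Their Theorem 1 gives consistency when the terminal nodes are small, well populated and well conditioned. Their Remark 3 points out the difficulty of checking such conditions for an actual algorithm.

We ask how much of that theorem can be carried over to the two algorithms in the same paper. There are three findings.

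1. The logistic algorithm can be inconsistent. In a smooth example with two covariates it splits on the irrelevant one until the nodes have bounded size. No pruned subtree classifies appreciably better than a coin, although the Bayes rule is almost perfect.

2. With $d\ge2$ independent uniform covariates, the Poisson algorithm can reduce the effective sample size from $n$ to $n^\kappa$, where
$$\kappa=(2/3)^{d-1}.$$
For an additive analytic $g$, the best error over all stopping and pruning rules has exponent exactly $2\kappa/5$. The minimax exponent for twice differentiable functions is $2/(d+4)$ (Stone 1982). When $d=10$ these are about $0.010$ and $0.143$.

3. For Lipschitz log-means close to a suitable constant, again under the uniform design, $\kappa$ is the critical exponent of the node size for consistency.

Most earlier lower bounds concern piecewise constant trees. Inconsistent greedy classification trees are discussed by Devroye, Györfi and Lugosi (1996, Chapter 20) and Biau, Devroye and Lugosi (2008). On the Boolean cube, Blanc, Lange, Qiao and Tan (2021) make impurity criteria spend their splits on unhelpful variables. Tan, Klusowski and Balasubramanian (2024) show, also for binary covariates, that marginally undetectable effects force greedy trees to use $\exp\{\Omega(d)\}$ observations under any pruning. Our Poisson example uses both ideas, distraction and undetectability. The new feature is that the loss compounds across covariates, so that the exponent of $n$ is itself exponentially small in $d$.

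For continuous covariates, Tan, Agarwal and Yu (2022) show that honest piecewise constant trees suffer the ordinary curse of dimensionality on additive models. Cattaneo, Klusowski and Tian (2022) derive slow pointwise convergence from the preference of CART for cuts near the ends of a node. Xu, Cai and Tan (2026) show that a minimum node size does not adapt to local smoothness. Our Poisson bounds hold at a typical point, for balanced cuts, and even when the pruning rule knows $g$. For tests based on residual signs, Schlosser, Hothorn and Zeileis (2019) document a loss of power by simulation. We know of no published rate or inconsistency theorem for the two CLLY algorithms.

Sections 2 and 3 describe the algorithms and the examples. The theorems are stated in Section 4 and proved in the Appendix.

## 2 Poisson regression trees

Fix a threshold $s_n$. A node with fewer than $s_n$ observations is terminal. Any other node is treated as follows.

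1. An affine log-mean is fitted by maximum likelihood, giving fitted means $\hat m_i$.

2. Case $i$ is put in group 1 if its adjusted Anscombe residual is nonnegative, that is, if
$$Y_i^{2/3}\ge \hat m_i^{2/3}-\hat m_i^{-1/3}/9 .$$
Otherwise it is put in group 0.

3. For covariate $k$, two pooled two-sample $t$-statistics are computed. One compares the covariate values in the two groups. The other compares their absolute deviations from the group means (Levene 1960). Let $T_k$ be the larger absolute value.

4. The covariate with the largest $T_k$ is cut halfway between its two group means. Ties go to the smallest index.

If a step is undefined, the node may be left terminal or given any axis-parallel split with observations on both sides. A *pruned tree* is any subtree with the same root. It may be selected using the data, independent randomization and the true distribution, so cross-validation is a special case.

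The estimate $\hat g$ is the maximum likelihood fit in each terminal node. Where no maximizer exists, we allow any affine function whose fitted means add up to the observed total, and put $\hat g=-\infty$ if that total is zero.

### 2.1 An additive example

Let $X$ be uniform on $[0,1]^d$ and let
$$g_*(x)=\log\mu+b\sum_{k=1}^d\cos(4\pi x_k), \tag{1}$$
with $b>0$ small. The following informal account explains the exponent $\kappa$.

When the fitted means vary little, the sign of the residual only records whether $Y_i$ reaches a fixed integer. The tests therefore respond to the slope of $g_*$, even where the model already fits that slope. A covariate that has not been cut is invisible to both tests, by symmetry. Once it has been cut by chance it becomes visible. In a node of width $w$ in that covariate, with $N$ observations, its statistic is then of order $w\sqrt N$.

If this covariate was first cut in a node of size $N_0$, then $N\approx wN_0$. It keeps winning until $w\approx N_0^{-1/3}$, when $N\approx N_0^{2/3}$. Only then can another covariate be found. The last covariate is therefore found in a node of size about $n^\kappa$.

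## 3 Logistic regression trees

For a binary response, CLLY keep steps 3 and 4 and form the groups by a smoothing method of Fowlkes (1987). In a node with $N$ cases, the steps are these.

1. A linear logistic model is fitted, giving probabilities $\hat p_i$.

2. The covariates are standardized within the node. For a span $h\in(0,1)$, let $\rho_i$ be the distance from case $i$ to its $\lfloor hN\rfloor$th nearest neighbor. Let $p_i^*$ be the weighted average of the responses in the node, where a case at distance $r$ from case $i$ has weight $K(r^2/\rho_i^2)$ and
$$K(z)=(1-z^{3/2})_+^{\,a}.$$

3. Case $i$ is put in group 1 if its pseudo-residual $p_i^*-\hat p_i$ is nonnegative, and in group 0 otherwise.

The formula printed in CLLY has $a=1$, while the usual tricube weight has $a=3$. We allow either. CLLY recommend spans between 0.3 and 0.4. The conventions on stopping, undefined steps and pruning are those of Section 2.

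### 3.1 An example with an irrelevant covariate

Fix $\epsilon\in(0,1/2)$ and a real number $\lambda$, and put $\beta=\epsilon/45$. For small $\tau>0$, define a law $Q_\tau$ for two covariates $(U,Z)$ and a binary response $Y$.

- The covariate $U$ is uniform on $[0,1]$ and independent of $(Z,Y)$.
- With probability $1-\tau$, we have $Z=\tau V$ with $V$ uniform on $[-1,1]$, and the success probability is $\frac12+\frac\epsilon4(V^2-\frac13)$.
- With probability $\tau$, we have $Z=\pm z_\tau$ with equal chances, and the success probability is $\frac12-\beta\lambda\tau$.

Here $z_\tau\sim(12\tau)^{-1/2}$ is chosen so that $\operatorname{Var}Z=\operatorname{Var}U=1/12$.

After standardization most of the data lie in a thin strip. The smoother averages across the strip, and what remains of the effect of $Z$ depends on the radius of the neighborhood. That radius is larger near the ends of the range of $U$. For a suitable $\lambda$, the sign of the pseudo-residual is therefore essentially a function of $U$. A split on $U$ reproduces the same problem in both subnodes, because $U$ is standardized again. Theorem 3 uses a smooth perturbation of $Q_\tau$.

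## 4 Rates and inconsistency of the function estimates

The data are $n$ independent copies of $(X,Y)$. In the statements below, $(X,Y)$ is a further independent copy. For Poisson trees we use two conditions.

**Condition A** *The vector $X$ is uniform on $[0,1]^d$, with $d\ge2$ fixed. Given $X$, the response is Poisson with mean $e^{g(X)}$.*

**Condition B** *The function $g$ is Lipschitz and $\sup|g-\log\mu|\le\epsilon_0$. Here $\mu>1/9$, the number $(\mu^{2/3}-\mu^{-1/3}/9)^{3/2}$ is not an integer, and $\epsilon_0=\epsilon_0(d,\mu)>0$ is the constant chosen after Lemma 1.*

Only a discrete set of baseline means above $1/9$ is excluded. For any other such mean, the function (1) satisfies Condition B when $0<b\le\epsilon_0/d$.

We also recall Conditions 1–3 of CLLY for piecewise linear fits. Let a terminal node $t$ have diameter $\delta(t)$ and contain $N_t$ observations with mean $\bar X_t$. The conditions require the following, in probability and uniformly over the terminal nodes.

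1. The tangent plane at $\bar X_t$ approximates $g$ on $t$ with error $o\{\delta(t)\}$.
2. The ratio $\delta(t)^2N_t/\log n$ tends to infinity.
3. The smallest eigenvalue $\lambda_t$ of the sample second moment matrix of $(1,(X_i-\bar X_t)/\delta(t))$ in $t$ stays away from zero.

**Theorem 1** *Assume Conditions A and B with $g=g_*$. The following hold for every sequence of thresholds and every sequence of pruned Poisson trees.*

*(a)* $\Pr\{|\hat g(X)-g_*(X)|\ge n^{-2\kappa/5}(\log n)^{-3}\}\to1$.

*(b) If $s_n\ge n^\gamma$ with $\gamma>\kappa$, then $|\hat g(X)-g_*(X)|$ is bounded away from zero in probability.*

*(c) Conditions 1–3 of CLLY do not all hold.*

A fixed grid of cubes, with the same likelihood fits, estimates $g_*$ uniformly at the rate $(\log n/n)^{2/(d+4)}$, by Lemma 1. This is polynomially faster for every $d\ge2$, so the loss is due to the choice of splits. The next theorem shows that both exponents in Theorem 1 are exact.

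**Theorem 2** *Assume Conditions A and B, and let $\hat g$ come from the unpruned Poisson tree with $s_n=n^\gamma$.*

*(a) If $0<\gamma<\kappa$, then $\hat g(X)-g(X)\to0$ in probability.*

*(b) If $g=g_*$ and $\gamma=4\kappa/5$, then $\hat g(X)-g_*(X)=O_P(n^{-2\kappa/5+\epsilon})$ for every $\epsilon>0$.*

Part (a) holds because noise eventually makes the Poisson tree try every covariate. Noise does not rescue the logistic tree.

**Theorem 3** *Let $a\in\{1,3\}$ and $0<\epsilon<1/2$. Let $H$ be the interval $[0.3,0.4]$ or any single point of $(0,1)$. There is a distribution of $X=(U,Z)$ and $Y\in\{0,1\}$ with the following properties.*

*(a) The covariate $U$ is uniform on $[0,1]$ and independent of $(Z,Y)$. The covariate $Z$ has a positive $C^\infty$ density on a compact interval, and the logit is $C^\infty$.*

*(b) The Bayes error is at most $\epsilon$.*

*(c) Take any $n$, any threshold, any choice of spans from $H$ at the nodes, and any pruned logistic tree. Every classifier $\hat Y$ that is constant or given by a half-plane on each terminal node satisfies*
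$$\Pr\{\hat Y(X)\ne Y\}\ge\tfrac12-\epsilon .$$

Part (c) covers the classifier obtained from the fitted logits. For $\epsilon<1/4$ it implies that the fitted probabilities are inconsistent.

**Remark 1.** The Poisson example uses exact symmetries. The logistic failure is stable: the proof shows that the preference for $U$ holds on a weakly open set of laws of $(Z,Y)$. It does use a long-tailed covariate, and we do not know whether it can occur under a uniform design.

**Remark 2.** Theorem 2(a) is proved only under Condition B, and the case $\gamma=\kappa$ is not treated. The later algorithms of Loh (2002) and Chan and Loh (2004) use different tests and are not covered by these theorems.

## Appendix: proofs

A *box* is a product of intervals, and $|t|$ is the volume of $t$. The letters $c$ and $C$ denote positive constants that do not depend on $n$. Besides the inequalities of Bernstein, Hoeffding and Berry–Esseen, we use two facts about independent, identically distributed samples of size $n$.

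**(F1)** Consider the sets $B\times\{y\}$, where $y\in\{0,1\}$ and $B$ ranges over the sub-boxes of a box of probability $p$. The supremum over these sets of $|\text{count}-\text{expected count}|$ has expectation at most $C(np)^{1/2}$. The constant depends only on the dimension (van der Vaart and Wellner 1996, Theorems 2.6.7 and 2.14.1).

**(F2)** Let $\Sigma$ be the supremum of the centered sample sums over a pointwise separable class of functions with envelope $F$. With probability at least $1-e^{-z}$,
$$\Sigma\le2E\Sigma+C(znEF^2)^{1/2}+Cz\sup F .$$
This is a consequence of Talagrand's inequality in the form of Bousquet (2002).

### A.1 Preliminary results for Poisson trees

In Sections A.1–A.3, $n$ is sufficiently large. Let $y_0\ge1$ be the least integer exceeding $(\mu^{2/3}-\mu^{-1/3}/9)^{3/2}$, and put $S_i=1\{Y_i\ge y_0\}$.

For a box $t$, let $w_k(t)$ be its side lengths, $W(t)=\max_kw_k(t)$ and $\nu(t)=n|t|$. Write $\|\cdot\|_t$ for the supremum norm on $t$. Call $t$ *large* if $\nu(t)\ge(\log n)^4$. Let $N_{B,y}$ count the cases with $X_i\in B$ and $S_i=y$, and define
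$$\xi(t)=\nu(t)^{-1/2}\sup_{B\subset t,\;y}|N_{B,y}-EN_{B,y}|,$$
where $B$ ranges over boxes.

A *grid box* has endpoints that are multiples of $n^{-3}$. Let $\Omega_n$ be the event on which both of the following hold.

- Every box has the same observations as a grid box whose endpoints are within $n^{-3}$ of its own.
- For every box $B$ and every $y$,
$$|N_{B,y}-EN_{B,y}|+\Big|\sum_{X_i\in B}(Y_i-e^{g(X_i)})\Big|\le C\big[\{\nu(B)\log n\}^{1/2}+\log n\big]. \tag{2}$$

Then $\Pr(\Omega_n)\to1$. Indeed, the first property holds if no interval between adjacent grid points contains two sample values of the same covariate, and this fails with probability $O(1/n)$. Inequality (2) holds for the polynomially many grid boxes by Bernstein's inequality, and the first property extends it to all boxes.

**Lemma 1** *Suppose that $\sup|g-\log\mu|\le1$. On $\Omega_n$, let $t$ be large and let $\ell$ be affine with $\|g-\ell\|_t\le c$. Then the maximum likelihood fit $\hat g_t$ exists and*
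$$\|\hat g_t-\ell\|_t\le C\big[\|g-\ell\|_t+\{\log n/\nu(t)\}^{1/2}\big].$$
*The constants depend only on $d$ and $\mu$.*

*Proof:* Rescale $t$ to the unit cube and write $\nu=\nu(t)$. An affine $f$ with $\|f\|_t=1$ has bounded coefficients. Integrating (2) over the endpoints of sub-boxes gives
$$N_t\le2\nu,\qquad \sum f(X_i)^2\ge c\nu,\qquad \Big|\sum f(X_i)(Y_i-e^{g(X_i)})\Big|\le C(\nu\log n)^{1/2},$$
where the sums are over $t$. For $0<\theta\le1$, the derivative in $\theta$ of the loglikelihood at $\ell+\theta f$ is therefore
$$\sum f(X_i)\{Y_i-e^{\ell(X_i)+\theta f(X_i)}\}\le C(\nu\log n)^{1/2}+C\nu\|g-\ell\|_t-c\theta\nu .$$
This is negative for every $f$ when $\theta$ equals the asserted bound. Concavity completes the proof. ∎

Apply the lemma with $\ell=\log\mu$. We can then choose $\epsilon_0$ so small that, on $\Omega_n$, the groups in every large node are exactly those given by the $S_i$. From now on $T_k(t)$ is computed with these groups, and constants may depend on $g$.

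Consider the two population laws of the $k$th covariate, rescaled to $[0,1]$, given $X\in t$ and $S=0$ or $S=1$. Take the absolute difference of their means and the absolute difference of their mean absolute deviations about the means. Let $D_k(t)$ be the larger of the two.

**Lemma 2** *On $\Omega_n$, every large box satisfies $\xi(t)\le C(\log n)^{1/2}$, $D_k(t)\le Cw_k(t)$ and*
$$c\,\nu(t)^{1/2}D_k(t)-C\xi(t)\le T_k(t)\le C\{\nu(t)^{1/2}D_k(t)+\xi(t)\}. \tag{3}$$
*The rescaled cut-point is within $o(1)$ of the average of the two population means, uniformly in $t$. For some $c_0>0$, each group contains at least a fraction $c_0$ of the observations, and each subnode receives at least a fraction $c_0$ of the observations and of the volume.*

*Proof:* The bound on $\xi$ follows from (2). Let $q(z)$ be the probability that $S=1$, given that $X\in t$ and that its $k$th coordinate equals $z$. This function is Lipschitz and bounded away from 0 and 1, uniformly in $t$. The two rescaled densities are proportional to $q$ and $1-q$. They therefore lie between $c$ and $C$, and equal $1+O\{w_k(t)\}$. This gives the bound on $D_k$. It also keeps the population means away from 0 and 1, and the population variances in both tests away from zero.

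In each group, the empirical distribution function is within $C\xi(t)\nu(t)^{-1/2}=o(1)$ of its population version. For laws on $[0,1]$, the mean, the variance and the mean absolute deviation are Lipschitz functions of the distribution function in the supremum norm. Each $t$-statistic is thus comparable to $\nu(t)^{1/2}$ times the sample difference in its numerator. That difference is within $C\xi(t)\nu(t)^{-1/2}$ of the population difference. This proves (3). The remaining assertions follow from the same approximations and (2). ∎

### A.2 The lower bounds for Poisson trees

Here $g=g_*$. Fix a small $\eta>0$, and call $x$ *admissible* if all its coordinates are at distance at least $\eta$ from the multiples of $1/8$. The other points have volume at most $16d\eta$. Constants may now depend on $\eta$. The *path* of $x$ is the sequence of nodes containing it.

**Lemma 3** *On $\Omega_n$, let $t$ be a large node containing an admissible point $x$. If $w_k(t)=1$, then $D_k(t)=0$. Otherwise $D_k(t)\ge cw_k(t)$.*

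*Proof:* In the notation of the last proof, $q(z)=F(\cos4\pi z)$, where $F$ depends on $t$ and $k$ and satisfies $c\le F'\le C$. Let $\bar q$ be the average of $q$ over the $k$th side of $t$. All ancestors of $t$ are large, so Lemma 2 applies to them.

If the side is $[0,1]$, then $q$ is symmetric about $1/2$, and its restriction to each half is symmetric about the midpoint of that half. Both groups have mean $1/2$ and mean absolute deviation $1/4$. Hence $D_k=0$, and the first cut on covariate $k$ is at $1/2+o(1)$.

If the side is exactly a half of $[0,1]$, then $q=F(-\cos 2\pi|u-\frac12|)$ in the rescaled coordinate $u$. Both means equal $1/2$. The mean absolute deviations differ by
$$\operatorname{Cov}(q,|u-\tfrac12|)/\{\bar q(1-\bar q)\}\ge c,$$
where $u$ is uniform. Moving an endpoint by $o(1)$ changes these quantities by $o(1)$. So $D_k\ge c$ after one cut, and the second cut is within $o(1)$ of $1/4$ or $3/4$.

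After two or more cuts, the side lies within $o(1)$ of the quarter of $[0,1]$ that contains $x_k$. Integration by parts shows that the rescaled means differ by
$$\frac{w_k(t)}{2\bar q(1-\bar q)}\int_0^1u(1-u)\,q'\{z(u)\}\,du,$$
where $z(u)$ undoes the rescaling. The derivative $q'$ has one sign on the quarter and is $o(1)$ on the rest of the side. Moreover, $|q'|\ge c$ within $\eta/2$ of $x_k$, and these points include a $u$-interval of length at least $\eta/2$. The integral is therefore bounded away from zero. ∎

Let $t_j$ be the node on the path of $x$ at which a $j$th distinct covariate is first cut, if there is such a node. Number the covariates so that this is covariate $j$.

**Lemma 4** *On $\Omega_n$, the following hold for admissible $x$, with $L=C\log n$.*

*(i) If $t_j$ is large, then $w_k(t_j)^2\nu(t_j)\le L$ for all $k<j$.*

*(ii) If $t_d$ exists, then $\nu(t_d)\le Ln^\kappa$.*

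*(iii) Every node $t$ containing $x$ satisfies $W(t)=1$ or $\nu(t)\le Ln^\kappa W(t)$.*

*Proof:* At a large $t_j$, Lemmas 2 and 3 give $T_k\le T_j\le C(\log n)^{1/2}$. The left side of (3) and Lemma 3 then give (i).

Assertion (ii) is immediate if $t_d$ is not large. Otherwise all the $t_j$ are large. Since $w_j(t_j)=1$, we have $\nu(t_{j+1})\le w_j(t_{j+1})\nu(t_j)$. By (i),
$$\nu(t_{j+1})^3\le w_j(t_{j+1})^2\,\nu(t_{j+1})\,\nu(t_j)^2\le L\,\nu(t_j)^2 .$$
Thus $\nu(t_{j+1})/L\le\{\nu(t_j)/L\}^{2/3}$, and $\nu(t_1)=n$ gives (ii).

If $W(t)<1$, then $t$ lies below $t_d$ and $\nu(t)\le w_d(t)\nu(t_d)$. This proves (iii). ∎

**Lemma 5** *As $\theta\to0$, the fraction of the volume of $t$ on which $|\ell-g_*|\le\theta\|\ell-g_*\|_t$ tends to zero, uniformly over boxes $t$ and affine functions $\ell$.*

*Proof:* After rescaling $t$, the function $\ell-g_*$ lies in the span of
$$1,\qquad u_k,\qquad \frac{1-\cos\omega_ku_k}{\omega_k^2},\qquad \frac{\omega_ku_k-\sin\omega_ku_k}{\omega_k^3}\qquad(1\le k\le d),$$
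where $\omega_k=4\pi w_k(t)$. These functions extend continuously to all $\omega\in[0,4\pi]^d$, and they are linearly independent for each $\omega$. The elements of norm one in these spans thus form a compact subset of $C([0,1]^d)$. If the lemma failed, a limit of such elements would vanish on a set of positive volume. This is impossible for a nonzero analytic function. ∎

*Proof of Theorem 1:* Work on $\Omega_n$. Let $t$ be the terminal node containing an admissible point $x$, and put $e(t)=\|\hat g-g_*\|_t$. The longest side of $t$ has a subinterval of length at least $\eta W(t)/2$ on which the corresponding second derivative of $g_*$ stays away from zero. Taking a second difference gives
$$\|\ell-g_*\|_t\ge cW(t)^2\quad\text{for every affine }\ell. \tag{4}$$

(a) We show that, when $x=X$ is admissible and outside an event of probability $o(1)$,
$$e(t)\ge c\,n^{-2\kappa/5}(\log n)^{-5/2}. \tag{5}$$
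We may assume that $e(t)\le1$ and, by (4), that $W(t)<n^{-\kappa/5}$. Lemma 4(iii) then gives $\nu(t)\le Ln^{4\kappa/5}$. Since the fitted and observed totals agree,
$$\Big|N_t^{-1}\sum_{X_i\in t}(Y_i-e^{g_*(X_i)})\Big|\le Ce(t). \tag{6}$$

Suppose first that $t$ is large. Consider the tree obtained by splitting every large node with the groups $S_i$. It is a function of the pairs $(X_i,S_i)$. On $\Omega_n$ it contains $t$, and the path of $x$ in it has $O(\log n)$ large nodes.

Given these pairs, the $Y_i$ are independent with bounded third moments, and those with $S_i=1$ have variance at least $c$. Let $v$ be a node with $N_v\ge(\log n)^4/2$ in which a fraction at least $c_0$ of the cases have $S_i=1$. By the Berry–Esseen inequality, the event
$$\Big|\sum_{X_i\in v}(Y_i-e^{g_*(X_i)})\Big|\le N_v^{1/2}(\log n)^{-2}$$
has conditional probability at most $C(\log n)^{-2}$. A union bound excludes this event at all large nodes on the path, whichever of them the pruning rule selects. Now (6) and $N_t\le2Ln^{4\kappa/5}$ give (5).

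Suppose next that $t$ is not large. Its mean response $\bar Y_t$ is a fraction with denominator at most $C(\log n)^4$, and (6) gives
$$|\bar Y_t-e^{g_*(x)}|\le C\{e(t)+W(t)\}.$$
There are $O\{(\log n)^8\}$ such fractions in the relevant bounded range. The cosine of a uniform angle has the arcsine law, so $e^{g_*(X)}$ falls in any interval of length $z$ with probability at most $Cz^{1/2}$. With probability tending to one, it is therefore at least $n^{-\kappa/10}$ from all these fractions. Then $e(t)\ge cn^{-\kappa/10}$, which again gives (5).

Given the tree and the terminal node containing $X$, the point $X$ is uniform on that node. Lemma 5 and (5) show that the probability in (a) has lower limit at least $1-16d\eta$. Let $\eta\to0$.

(b) By Lemma 4(ii) and (2), the node $t_d$ would have fewer than $s_n$ observations and could not be split. Thus $W(t)=1$. On a full side the cosine is at a fixed distance from the affine functions, so $e(t)\ge c$ with $c$ independent of $\eta$. Apply Lemma 5 and let $\eta\to0$.

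(c) Fix one admissible $x$. By (4), Condition 1 of CLLY forces $W(t)<1$ with probability tending to one, and then $t$ lies below $t_2$. If $t_2$ is large, Lemma 4(i) gives $\min_kw_k(t)^2\nu(t)\le L$. If it is not, the same bound follows from $\min_kw_k(t)\le\{\nu(t)/n\}^{1/d}$.

An eigenvalue $\lambda_t$ that is smallest cannot exceed any diagonal entry, so $\lambda_t\le\min_kw_k(t)^2/\delta(t)^2$. Also $N_t\le C\{\nu(t)+\log n\}$. Hence $\lambda_t\delta(t)^2N_t\le C\log n$, which is incompatible with Conditions 2 and 3 of CLLY. ∎

### A.3 The upper bounds for Poisson trees

Let $g$ satisfy Condition B, and consider the unpruned tree with $s_n=n^\gamma$, where $0<\gamma<\kappa$. On $\Omega_n$ all its nodes are large, and its terminal nodes satisfy $cn^\gamma\le\nu(t)\le2n^\gamma$. The next two lemmas show that the noise is bounded on average along a path, and that a covariate cannot lose for long to bounded statistics.

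**Lemma 6** *With probability tending to one, uniformly in the fixed point $x$, the sum of $\xi(t)$ along the path of $x$ is at most $C\log n$.*

*Proof:* For a vector $\mathbf k$ of nonnegative integers with sum $|\mathbf k|$, let
$$R_{\mathbf k}=[0,1]^d\cap\prod_j[x_j-2^{-k_j},x_j+2^{-k_j}].$$
Its volume lies between $2^{-|\mathbf k|}$ and $2^{d-|\mathbf k|}$. To a node $t$ containing $x$, assign the vector with $2^{-k_j-1}<w_j(t)\le2^{-k_j}$. Then $t\subset R_{\mathbf k}$ and $\xi(t)\le2^d\xi(R_{\mathbf k})$.

These vectors are nondecreasing along the path. On $\Omega_n$ each occurs at most $C$ times, since every split removes at least a fraction $c_0$ of the volume. They all lie on one chain $\mathbf k_0\le\cdots\le\mathbf k_m$ with $|\mathbf k_l|=l$ and $m=\lfloor\log_2n\rfloor$. There are $d^m$ such chains.

Fix a chain and put $R_l=R_{\mathbf k_l}$. The sum $\Sigma=\sum_l\xi(R_l)$ is the supremum of the centered sample sums over the functions
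$$\sum_l\pm\,\nu(R_l)^{-1/2}\,1\{X\in B_l,\ S=y_l\},\qquad B_l\subset R_l .$$
Their envelope $F=\sum_l\nu(R_l)^{-1/2}1_{R_l}$ satisfies $\sup F\le C$ and
$$nEF^2\le C\sum_{l,l'}2^{-|l-l'|/2}\le Cm .$$
By (F1), $E\Sigma\le Cm$. By (F2), $\Sigma\le Cm$ except with probability $(2d)^{-m}$. A union bound over the chains finishes the proof. ∎

Fix a constant $A$, and call an internal node *calm* if $\max_kT_k\le A$. Put $r=\lceil(\log n)^{1/4}\rceil$.

**Lemma 7** *With probability tending to one, the following holds for every node $t$ and every covariate $j$. The points of $t$ whose path from $t$ passes $2r$ calm nodes before any node split on $j$ have volume at most $3r^{-2}|t|$.*

*Proof:* We compare the tree with an auxiliary tree that ignores covariate $j$. A comparison with an auxiliary path is also used, for lower bounds, by Tan, Klusowski and Balasubramanian (2024).

Fix $j$ and a grid box $t'$. Grow a tree from $t'$ with the groups $S_i$, choosing only among the covariates $k\ne j$. Stop at a node in any of the following cases:

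- it has fewer than $n^\gamma$ observations, or the splitting step is undefined;
- a group has less than a fraction $c_0$ of its observations;
- a subnode would receive less than a fraction $c_0/2$ of its observations or volume.

Condition on all the $S_i$, on all covariate values except the $j$th, and on which observations lie in $t'$. The auxiliary tree is then fixed. The rescaled $j$th coordinates of the observations in $t'$ are independent, with densities between $c$ and $C$.

For an internal node $v$, let $\Delta(v)$ be $N_v^{1/2}$ times the difference between the group means of these coordinates. There is a constant $A'$ such that $T_j(v)\le A$ implies $|\Delta(v)|\le A'$. The variable $\Delta(v)$ is a linear form whose coefficients have absolute values comparable to $N_v^{-1/2}$. The contribution of either subnode has variance between $c$ and $C$. By the Berry–Esseen inequality, even given the coordinates in the other subnode,
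$$\Pr\{|\Delta(v)|\le A'\}\le1-c_A$$
for some $c_A>0$. For $r$ nested internal nodes, conditioning from the smallest outward shows that all $r$ inequalities hold with probability at most $(1-c_A)^r$.

For each auxiliary node $v$ at depth $r$, define a set $B_v\subset v$. A point belongs to it if its path from $v$ has at least $r$ internal nodes with $\max_{k\ne j}T_k\le A$, and the first $r$ of these satisfy $|\Delta|\le A'$. Conditionally, the volumes $|B_v|$ are independent and $E|B_v|\le(1-c_A)^r|v|$. Also $\sum_v(|v|/|t'|)^2\le(1-c_0/2)^r$. Hoeffding's inequality gives
$$\Pr\Big\{\sum_v|B_v|>2r^{-2}|t'|\Big\}\le\exp\{-2r^{-4}(1-c_0/2)^{-r}\}.$$
This is smaller than every negative power of $n$. We may therefore take a union bound over all $t'$ and $j$.

On $\Omega_n$, choose $t'$ to have the same observations as the actual node $t$. Until a split on $j$ occurs, the actual and auxiliary trees make the same cuts. Corresponding volumes differ by $O(n^{-3})$, so by Lemma 2 the auxiliary tree does not stop earlier. At a node not split on $j$ we have $T_j\le\max_{k\ne j}T_k$. Among $2r$ calm nodes on a path, at least $r$ have depth $r$ or more. The set in the lemma is thus contained in the union of $t\setminus t'$ and the $B_v$. ∎

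*Proof of Theorem 2:* (a) Work on $\Omega_n$ and the event of Lemma 6. Suppose that the path of $x$ has fewer than $r$ splits on some covariate $j$. Call a split on a covariate $k\ne j$ *idle* if $w_k(t)^2\nu(t)\le1$ at its node $t$. Let $I$ be the number of idle splits on the path. We first show that $I\ge c\log n$.

The product $w_k^2\nu$ decreases along the path, so the non-idle splits on $k$ precede the idle ones. Consider the covariates other than $j$ that have a non-idle split. Label them $1,\dots,p$ in the order of their last such split, where $p\le d-1$. Let $a_k$ be the width in covariate $k$ just after that split, and put $M_k=na_1\cdots a_k$ and $M_0=n$.

The node just after that split has $\nu\le M_k$ and $a_k^2\nu\ge c_0^3$. Therefore
$$M_k^3=a_k^2M_kM_{k-1}^2\ge c_0^3M_{k-1}^2,$$
and induction gives $M_p\ge c_0^3n^\kappa$. The terminal node satisfies
$$2n^\gamma\ge\nu\ge M_p\,c_0^{\,r+I}.$$
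Since $\gamma<\kappa$ and $r=o(\log n)$, it follows that $I\ge c\log n$.

At an idle split, Lemma 2 bounds the winning statistic by $C\{1+\xi(t)\}$. By Lemma 6, these statistics add up to at most $C\log n$. If $A$ is a sufficiently large constant, at least half of the idle splits occur at calm nodes. The path then has at least $c\log n$ calm nodes.

Now apply Lemma 7 at the root and at the nodes immediately after the $i$th split on $j$, for $1\le i<r$. For each $i$ these nodes are disjoint. Outside a set of volume at most $3d/r$, a path with fewer than $r$ splits on some covariate therefore has at most $2r^2+r=o(\log n)$ calm nodes. This contradicts the previous paragraph.

With probability tending to one, every covariate is thus cut at least $r$ times on the path of $X$. Its terminal node has $W(t)\le(1-c_0)^r\to0$. Lemma 1, with $\ell$ equal to the constant $g(X)$, proves (a).

(b) Take $0<\epsilon<\kappa/5$ and suppose that $X$ is admissible. The tree with threshold $n^{\kappa-\epsilon}$ is a subtree of the present one. By the proof of (a) and Lemma 4, with probability tending to one the node $t_d$ exists and
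$$\tfrac12n^{\kappa-\epsilon}\le\nu(t_d)\le Ln^\kappa .$$
At $t_d$ and below, $w_k^2\nu\le L$ for $k<d$. Lemma 2 gives $T_k\le C(\log n)^{1/2}$ for these covariates.

Suppose that all splits from $t_d$ down to a later node $t$ are on covariate $d$. Then $w_d(t)=\nu(t)/\nu(t_d)$, and
$$w_d(t)^2\nu(t)=\nu(t)^3/\nu(t_d)^2\ge c\,n^{2\kappa/5}/L^2 .$$
By Lemmas 2 and 3, the next split is again on covariate $d$. The terminal node consequently has $w_d\le Cn^{-\kappa/5+\epsilon}$, while $w_k^2\le2Ln^{-\kappa+\epsilon}$ for $k<d$.

Lemma 1, with $\ell$ the tangent plane at $X$, bounds the error by
$$C\big[W(t)^2+\{\log n/\nu(t)\}^{1/2}\big]\le Cn^{-2\kappa/5+2\epsilon}.$$
Since $\epsilon$ and $\eta$ are arbitrary, (b) follows. ∎

### A.4 The logistic example

We first choose $\lambda$. The part of $[0,1]$ within distance $\rho$ of $u$ has length $h$ when
$$\rho=\rho_h(u)=\max(h/2,\ h-u,\ h-1+u).$$
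With this radius, put
$$\psi_h(u)=-\frac{\int_0^1K'\{(y-u)^2/\rho^2\}\,dy}{\rho^2\int_0^1K\{(y-u)^2/\rho^2\}\,dy},\qquad E_h=\{u:\psi_h(u)<\lambda\}.$$
The function $\psi_h(u)$ is continuous in $(h,u)$ and symmetric about $u=1/2$.

**Lemma 8** *There is a $\lambda$ such that, for every $h\in H$, the set $\{\psi_h=\lambda\}$ has measure zero and*
$$\Gamma_h=\int_{E_h}\big(|u-\tfrac12|-\tfrac14\big)\,du\ne0 .$$

*Proof:* On $[0,1]$, the functions $P_1(z)=-\int_0^zK'(y^2)\,dy$ and $P_0(z)=\int_0^zK(y^2)\,dy$ are polynomials. For $u\le1/2$,
$$\psi_h(u)=\rho^{-2}\,\frac{P_1(1)+P_1(z)}{P_0(1)+P_0(z)},\qquad z=\min(1,u/\rho).$$
Put $\alpha=P_1(1)/P_0(1)>0$. Then $\psi_h=4\alpha/h^2$ on $[h/2,1-h/2]$, whereas $\psi_h(0)=\alpha/h^2$. On $[0,h/2]$ the function is rational and nonconstant. Hence $4\alpha/h^2$ is the only value it takes on a set of positive measure.

For a single $h$, regard $\Gamma_h$ as a function of $\lambda$. At $4\alpha/h^2$ it jumps by
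$$\int_{h/2}^{1-h/2}\big(|u-\tfrac12|-\tfrac14\big)\,du=-h(1-h)/4 .$$
It is therefore nonzero at some $\lambda$ slightly above or below that value.

For $H=[0.3,0.4]$, take $\lambda=16\alpha$. This lies strictly between $\alpha/h^2$ and $4\alpha/h^2$ for every $h\in H$. So $E_h$ has positive measure and is contained in $\{|u-\frac12|>0.3\}$, which gives $\Gamma_h>0$. ∎

Fix this $\lambda$. The laws below are on the compact set $[0,1]\times[-z_\tau,z_\tau]\times\{0,1\}$.

**Lemma 9** *For every sufficiently small $\tau$, there are an integer $s_0$ and a weak neighborhood $\mathcal N$ of $Q_\tau$ with the following property. For any sample of size at least $s_0$ whose empirical law lies in $\mathcal N$, and any $h\in H$, the splitting step is defined and selects $U$.*

*Proof:* We first compute the population pseudo-residual under $Q_\tau$. The covariates have equal variances, so standardization has no effect on the weights. By independence and symmetry, $Y$ is uncorrelated with both covariates. The population logistic fit is therefore the constant $EY=\frac12-\beta\lambda\tau^2$.

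Take a point $(u,\tau v)$ with $|v|\le2$. The ball about it with probability $h$ has a unique radius $\rho=\rho_h(u)+o(1)$ as $\tau\to0$, and it does not reach $\pm z_\tau$. Define
$$G(z)=\int_0^1K\big[\{(y-u)^2+z\}/\rho^2\big]\,dy .$$
The function $K$ is Lipschitz, continuously differentiable on $[0,1]$, and zero beyond 1. Hence $G(z)=G(0)+zG'(0)+o(z)$ as $z\downarrow0$, uniformly in $u$, $v$ and $h\in H$. Since $E(V^2-\frac13)=0$ and $E\{(V^2-\frac13)(V-v)^2\}=4/45$, the smoothed response is
$$\frac12+\frac\epsilon4\,\frac{E\big[(V^2-\frac13)\,G\{\tau^2(V-v)^2\}\big]}{E\,G\{\tau^2(V-v)^2\}}=\frac12-\beta\tau^2\{\psi_h(u)+o(1)\}.$$
The population pseudo-residual is thus, uniformly,
$$\beta\tau^2\{\lambda-\psi_h(u)+o(1)\}. \tag{7}$$

Suppose that the lemma fails along a sequence $\tau\to0$. For each such $\tau$ there are offending samples whose sizes tend to infinity and whose empirical laws converge weakly to $Q_\tau$. We may assume that their spans converge to some $h_\tau\in H$.

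Along these samples the moments converge. So do the logistic fits, because the normalized loglikelihoods are concave and converge to a function with a unique maximizer. The neighbor radii and the smoothed responses converge uniformly over $[0,1]\times[-2\tau,2\tau]$. For this, note that $K$ is continuous, and that the probability of a ball is continuous in its center and radius and strictly increasing in the radius at level $h_\tau$.

Pass to a subsequence with $h_\tau\to h$, and choose for each $\tau$ one offending sample sufficiently far along its sequence. As $\tau\to0$, the chosen samples have these properties.

- The empirical law of $U$ tends to the uniform law.
- The average of $|Z_i|$ tends to 0, and the average of $Z_i^2$ tends to $1/12$.
- By (7) and Lemma 8, group 1 agrees with $\{i:U_i\in E_h\}$ apart from a vanishing fraction of the cases.

The set $E_h$ is symmetric, and $0<|E_h|<1$ because $\Gamma_h\ne0$. Both group means of $U$ tend to $1/2$. The difference of the mean absolute deviations tends to $\Gamma_h/\{|E_h|(1-|E_h|)\}$. With $N$ the sample size, $T_1/\sqrt N$ therefore has a positive limit.

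Both groups have proportions bounded away from zero. So the group means and mean absolute deviations of $Z$ tend to zero, while the pooled variances in both of its tests tend to $1/12$. Hence $T_2/\sqrt N\to0$. The splitting step is eventually defined and selects $U$, a contradiction. ∎

*Proof of Theorem 3:* Fix $\tau$ as in Lemma 9, small enough that the success probability under $Q_\tau$ is everywhere within $\epsilon/4$ of $1/2$. Choose $\delta\in(0,1)$ and an open weak neighborhood $\mathcal N'$ of $Q_\tau$ with the following property: a law lies in $\mathcal N$ whenever it differs from some member of $\mathcal N'$ by at most $\delta$ on all sets $B\times\{y\}$ with $B$ a box. This is possible because continuous functions on the compact support are uniformly approximable by step functions.

*Step 1: the number of terminal nodes on a line.* Let the data have any law in $\mathcal N'$ under which $U$ is uniform and independent of $(Z,Y)$. Conditioning on $U\in J$, for an interval $J$, and rescaling $J$ to $[0,1]$ leaves this law unchanged. Rescaling does not affect the splitting step.

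Fix $u\in[0,1]$. Let $\Xi_l$ be the supremum in (F1) for the strip $|U-u|\le2^l/n$, so that $E\Xi_l\le C2^{l/2}$. For any $M\ge1$, Markov's inequality shows that
$$\Xi_l\le\delta2^l/8\quad\text{for all } l \text{ with } 2^l\ge M,$$
except with probability $C/(\delta\sqrt M)$.

On this event, let $J$ contain $u$ and satisfy $n|J|\ge M$. Choose $l$ with $2^{l-1}<n|J|\le2^l$. Every count in the strip over $J$ is within $\delta n|J|/4$ of its expectation. The rescaled empirical law of that strip is thus within $\delta$ of the true law on all sets $B\times\{y\}$, and it lies in $\mathcal N$.

Next, the probability that some $J$ containing $u$ has $n|J|<M$ and at least $s$ observations is at most $2M/s$. Choose $M$, and then $s\ge s_0$, so that the two exceptional probabilities add up to at most $\epsilon/4$. The integer $s$ does not depend on $n$, on $u$, or on the law in $\mathcal N'$.

Outside the exceptional events, follow the line $U=u$ down from the root. By Lemma 9, it stays within a single strip until that strip is terminal or has fewer than $s$ observations. Every terminal node contains an observation, so the line meets at most $s$ terminal nodes of any pruned tree. The line can therefore be divided into at most $2s$ intervals on each of which $\hat Y$ is constant.

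*Step 2: choice of the distribution.* Start from $Q_\tau$, and replace $Z$ by a normal variable centered at $Z$ and truncated to $[-z_\tau,z_\tau]$. If its variance is small, the new law lies in $\mathcal N'$. It has a positive $C^\infty$ density $f$ for $Z$, and a $C^\infty$ success probability $p_0$ with $|p_0-\frac12|\le\epsilon/4$.

Let $B_m$ be the set of $z$ for which the fractional part of $mz$ is less than $p_0(z)$. Given $\theta>0$, take $m$ so large that
$$\Big|\int_J(1_{B_m}-p_0)f\Big|\le\theta\quad\text{for all intervals }J .$$
Then take a $C^\infty$ function $p$ with values in $(0,1)$ such that $\int|p-1_{B_m}|f\le\theta$.

Our distribution has $U$ uniform and independent of $(Z,Y)$, density $f$ for $Z$, and success probability $p(Z)$. Its Bayes error is at most $\theta$, and
$$\Big|\int_J(p-p_0)f\Big|\le2\theta\quad\text{for all intervals }J. \tag{8}$$
Choose $\theta\le\epsilon/(16s)$ so small that this law still lies in $\mathcal N'$. Parts (a) and (b) hold.

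*Step 3: the error.* Under $p_0$, every classifier has error at least $\frac12-\frac\epsilon4$. By (8), a function of $Z$ that is constant on each of at most $2s$ intervals has error under $p$ at least
$$\tfrac12-\tfrac\epsilon4-4s\theta\ge\tfrac12-\tfrac\epsilon2 .$$
The test pair $(Z,Y)$ is independent of the test value $U$ and of the data. Step 1 now gives
$$\Pr\{\hat Y(X)\ne Y\}\ge(1-\tfrac\epsilon4)(\tfrac12-\tfrac\epsilon2)\ge\tfrac12-\epsilon$$
for every $n$. ∎

## References

Biau, G., Devroye, L. and Lugosi, G. (2008). Consistency of random forests and other averaging classifiers, *Journal of Machine Learning Research* **9**: 2015–2033.

Blanc, G., Lange, J., Qiao, M. and Tan, L.-Y. (2021). Decision tree heuristics can fail, even in the smoothed setting, arXiv:2107.00819.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes, *Comptes Rendus Mathématique* **334**: 495–500.

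Cattaneo, M. D., Klusowski, J. M. and Tian, P. M. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation, arXiv:2211.10805.

Chan, K.-Y. and Loh, W.-Y. (2004). LOTUS: An algorithm for building accurate and comprehensible logistic regression trees, *Journal of Computational and Graphical Statistics* **13**: 826–852.

Chaudhuri, P., Huang, M.-C., Loh, W.-Y. and Yao, R. (1994). Piecewise-polynomial regression trees, *Statistica Sinica* **4**: 143–167.

Chaudhuri, P., Lo, W.-D., Loh, W.-Y. and Yang, C.-C. (1995). Generalized regression trees, *Statistica Sinica* **5**: 641–666.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*, Springer, New York.

Fowlkes, E. B. (1987). Some diagnostics for binary logistic regression via smoothing, *Biometrika* **74**: 503–515.

Levene, H. (1960). Robust tests for equality of variances, *in* I. Olkin et al. (eds), *Contributions to Probability and Statistics*, Stanford University Press, Stanford, pp. 278–292.

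Loh, W.-Y. (2002). Regression trees with unbiased variable selection and interaction detection, *Statistica Sinica* **12**: 361–386.

Schlosser, L., Hothorn, T. and Zeileis, A. (2019). The power of unbiased recursive partitioning: A unifying view of CTree, MOB, and GUIDE, arXiv:1906.10179.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression, *Annals of Statistics* **10**: 1040–1053.

Tan, Y. S., Agarwal, A. and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: Generalization lower bounds, *Proceedings of the 25th International Conference on Artificial Intelligence and Statistics*.

Tan, Y. S., Klusowski, J. M. and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators, arXiv:2411.04394.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*, Springer, New York.

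Xu, Z., Cai, Y. and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART, arXiv:2608.15649.
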